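# The Cost of Keeping a Bayesian Predictive Hazard Rate Increasing

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A prior on increasing hazard rates need not give a predictive distribution with an increasing hazard rate. Call a prior *k-IFR* if, for every right censored data set, the predicted life of a series system of $k$ new components does have one. No extended gamma prior with $\alpha(t)>0$ for all $t>0$ is $k$-IFR, even for $k=1$. For each $k$ we construct a $k$-IFR prior with full support, and we show that no prior with full support serves for all $k$.

The main result determines the statistical cost of the property. Let $n$ lifetimes be censored at time 1, and let the hazard rate lie in a fixed class of increasing Lipschitz functions bounded away from 0 and $\infty$. Among $k$-IFR priors carried by this class, the smallest maximum integrated squared error of the Bayes estimator has exact order $\min(1,\,n^{-2/3}+k/n)$. Without the Lipschitz condition the lower bound persists, and we obtain an upper bound of order $(k/n)^{2/3}$.

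## 1. INTRODUCTION

Bayesian nonparametric work in reliability often expresses wear by placing the prior on distributions with increasing failure rate (IFR). Decisions about a new component, however, rest on its predictive distribution. The classical bounds and replacement rules for IFR lifetimes are available only if that distribution is itself IFR.

Dykstra and Laud (1979) introduced the extended gamma prior and gave two Bayes estimators of the hazard rate. One is the posterior mean, which is increasing. The other is the hazard rate of the predictive distribution. They observed that the second is obtained from the first by adding one censored observation at the point of estimation, and they also predicted the minimum of $k$ future lifetimes. Lo and Weng (1989) and Ho (2006) developed the posterior calculus. Drăghici and Ramamoorthi (2003) and De Blasi, Peccati and Prünster (2009) studied consistency. Donnet, Rivoirard, Rousseau and Scricciolo (2017) obtained the $L_1$ rate $(\log n/n)^{1/3}$ for related priors on monotone intensities.

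It is well known that mixing can destroy an increasing hazard rate; see Barlow (1985) and Gurland and Sethuraman (1995). The closest positive results are those of Lynch (1999) and Block, Li and Savits (2003), which preserve the IFR property when the survival function is jointly log-concave in time and the mixing parameter. These concern a given mixture. A Bayesian needs the property for all posteriors of one prior with large support. For log-concave densities, Cui and Walker (2024) keep the shape by predicting with the maximum likelihood estimator in place of a posterior predictive distribution.

We show that a prior with full support can meet the requirement exactly, and we find what the requirement costs. On a Lipschitz class, making $k$ future components age costs as much, in order, as estimating $k$ additional parameters. The lower bound applies to every prior carried by the class, and it comes from iterating Dykstra and Laud's observation on added censoring. To our knowledge, neither such priors nor such a bound have been given before.

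## 2. PREDICTIVE HAZARD RATES

Let $I$ be $[0,1]$ or $[0,\infty)$. Except in Section 5, a hazard rate $r$ is finite, nonnegative, nondecreasing and left continuous on $I$. Write $H(t)=\int_0^t r$.

A data set $D$ consists of failure times $x_1,\dots,x_d$ and finitely many censoring times, all in $I$. If $Y(t)$ is the number at risk at $t$, the log likelihood is

$$\ell_D(r)=\sum_{i=1}^d\log r(x_i)-\int_I Y(t)r(t)\,dt .$$

Given a prior $\Pi$, we consider the data sets with $0<\int e^{\ell_D}d\Pi<\infty$, and write $E_D$ and $\operatorname{Var}_D$ for posterior moments. The joint survival function of $k$ future lifetimes is

$$\bar F_D(t_1,\dots,t_k)=E_D\exp[-H(t_1)-\dots-H(t_k)].$$

We call $\Pi$ **$k$-IFR** on $I$ if $t\mapsto\bar F_D(t,\dots,t)$ is log-concave on $I$ for every $D$. For $k=1$ this says that the Bayes estimate of the life distribution is always IFR. We call $\Pi$ **jointly $k$-IFR** if $\bar F_D$ is log-concave on $I^k$ for every $D$. The joint property implies that $\Pi$ is $j$-IFR for all $j\le k$. Our negative results concern the weaker property, and our constructions have the stronger one.

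Let $D[t]$ be $D$ together with $k$ further items censored at $t$. Define the lower one-sided slopes
$$q_\pm(t)=\liminf_{\eta\downarrow0}|r(t\pm\eta)-r(t)|/\eta .$$

**THEOREM 2.1.** *(a) If $\Pi$ is $k$-IFR on $I$, $0<a<b\in I$ and $E_Dr(b)<\infty$, then*

$$E_{D[a]}\,r(a)\le E_{D[b]}\,r(b).\tag{2.1}$$

*(b) Suppose that each $r(t)$ has some finite exponential moment under $\Pi$. Suppose also that*

$$k\operatorname{Var}_D r(t)\le E_D\,q_\pm(t)\tag{2.2}$$

*for both signs, every $D$ and every interior $t$. Then $\Pi$ is jointly $k$-IFR on $I$.*

PROOF: (a) By dominated convergence, the convex function $-\log E_De^{-kH(t)}$ has left derivative $kE_{D[t]}r(t)$ for $0<t\le b$.

(b) Let $(t_i)$ be an interior point of a segment in $I^k$ with direction $(v_i)$, and put $G(\eta)=-\log\bar F_D((t_i+\eta v_i))$. Let $E'$ denote posterior expectation after adding censored items at $t_1,\dots,t_k$. With $A=\sum v_ir(t_i)$,

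$$e^{G(0)-G(\eta)}=E'e^{-\eta A-R},\qquad R=\sum_i\int_{t_i}^{t_i+\eta v_i}[r(u)-r(t_i)]\,du\ge0 .$$

Let $\eta\to0$ from one side. Then $\liminf R/\eta^2\ge\frac12\sum v_i^2q_\pm(t_i)$, with the appropriate sign in each term. Fatou's lemma, (2.2) and the Cauchy–Schwarz inequality give

$$\liminf\eta^{-2}E'[e^{-\eta A}(1-e^{-R})]\ge\tfrac k2\sum v_i^2\operatorname{Var}'r(t_i)\ge\tfrac12\operatorname{Var}'A .$$

The likelihood is bounded by a power of $r(\max x_i)$, so $|A|$ has a finite exponential moment under $E'$. Expanding $E'e^{-\eta A}$ to second order, we obtain $e^{G(0)-G(\eta)}\le e^{-\eta E'A}+o(\eta^2)$. Hence
$$\liminf_{\eta\to0}\,[G(\eta)+G(-\eta)-2G(0)]/\eta^2\ge0 .$$
A continuous function with this property at every interior point of a segment is convex. ∎

Part (a) is the observation following (5.17) of Dykstra and Laud (1979), written for $k$ items. Part (b) follows the calculation by which Brascamp and Lieb (1976) derived Prékopa's theorem.

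Recall that the extended gamma prior $\Gamma(\alpha,\beta)$ is the law of $r(t)=\int_{[0,t)}\beta\,dZ$. Here $Z$ is a gamma process with shape function $\alpha$, and $\beta$ is bounded away from 0 and $\infty$.

**THEOREM 2.2.** *(a) If $\alpha(t)>0$ for all $t>0$, then $\Gamma(\alpha,\beta)$ is not $k$-IFR on $[0,1]$ for any $k$. For suitable uncensored data, the predictive hazard rate of the series system falls by an arbitrarily large amount between $1/2$ and $1$.*

*(b) Let $\alpha(t)=\gamma t$ with $\gamma>0$, and let $\beta$ be constant. Suppose the data are uncensored i.i.d. positive lifetimes with mean $\mu<k/(4\gamma)$. Then almost surely, for all large sample sizes, the predicted life of the series system is not IFR on $[0,\infty)$.*

The decrease found in (b) occurs far beyond the observed times. This theorem and the remaining ones are proved in Section 6.

## 3. PRIORS WITH FULL SUPPORT

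In this section $I=[0,\infty)$. A prior has *full support* if it charges every weak neighborhood of every life distribution with a finite nondecreasing hazard rate.

Let $B_0(t)=1+t$. Consider the $C^1$ functions $B$ with $B(0)>0$, $B'>0$, and $B=B_0$ outside a bounded set. They are dense among continuous hazard rates under locally uniform convergence, because an approximation on a bounded interval can be continued with positive slope until it joins $B_0$. Choose a dense sequence $B_1,B_2,\dots$ of them, and put

$$a_j=2+k\sup_t\frac{(B_j-B_0)^2}{B_j'},\qquad M_j=1+\sup_t|B_j-B_0|+\sup_t|B_j'-1| .$$

Take independent gamma variables $p_j$ with shape $a_j$ and mean $2^{-j-1}/M_j$. Condition on $\sum p_j<1$, and set

$$r=B_0+\sum_{j\ge1}p_j(B_j-B_0).\tag{3.1}$$

Thus a function $B_j$ that is nearly flat at a point where it differs from $B_0$ receives a tightly concentrated weight.

**THEOREM 3.1.** *The prior (3.1) has full support and is jointly $k$-IFR on $[0,\infty)$.*

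The dependence of this prior on $k$ cannot be removed.

**THEOREM 3.2.** *Every prior with full support fails to be $k$-IFR, even on $[0,1]$, for all sufficiently large $k$.*

## 4. RISK OF BAYES ESTIMATORS

Now let $I=[0,1]$. The sample $D_n$ consists of $n$ independent lifetimes with hazard rate $r_0$, censored at 1. Write $\mathbb E_{r_0}$ for sampling expectation and $\|\cdot\|$ for the $L_2[0,1]$ norm. The letters $c,C$ denote positive absolute constants, which may change from line to line.

We use two classes of nondecreasing hazard rates,

$$\mathcal M=\{r:1\le r\le3\},\qquad \mathcal L=\{r:1\le r(0)\le2,\ |r(t)-r(s)|\le|t-s|\}\subset\mathcal M .$$

The two Bayes estimators of Dykstra and Laud are

$$\hat r(t)=E_{D_n}r(t),\qquad r^*(t)=E_{D_n}[r(t)e^{-H(t)}]\big/E_{D_n}e^{-H(t)} .$$

Let $\tilde r$ be either one, and define $R_n(\Pi,\mathcal R)=\sup_{r_0\in\mathcal R}\mathbb E_{r_0}\|\tilde r-r_0\|^2$.

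**THEOREM 4.1.** *Let $\mathcal R$ be $\mathcal L$ or $\mathcal M$. For all $n,k\ge1$ and every prior $\Pi$ carried by $\mathcal R$ that is $k$-IFR on $[0,1]$,*

$$R_n(\Pi,\mathcal R)\ge c\min(1,\ n^{-2/3}+k/n).$$

The prior may depend on $n$ and $k$ in any way. In outline, a uniform error $\varepsilon$ forces the prior to be weak enough that about $n\varepsilon$ suitably chosen observations overrule it. We move these observations, $k$ at a time, from an early censoring time to a late one. This lowers the estimated hazard rate by a constant, whereas (2.1) allows each move to lower it by only $O(\varepsilon)$. Hence $(n\varepsilon/k)\,\varepsilon\ge c$.

The bound is attained on $\mathcal L$ by a random polygon. For $m\ge2$ let $\phi_0=1$ and $\phi_j(t)=\min(1,(mt-j+1)^+)$, $1\le j\le m$. Put $w=(m-1)/m^2$ and

$$r_p(t)=1+t/m+\sum_{j=0}^mp_j\phi_j(t).\tag{4.1}$$

The $p_j$ are independent, $p_0$ is Beta$(m+1,m+1)$, and $p_j/w$ is Beta$(2,2)$ for $j\ge1$. The slopes lie between $1/m$ and 1, so this prior is carried by $\mathcal L$.

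**THEOREM 4.2.** *The prior (4.1) is jointly $k$-IFR on $[0,1]$ whenever $m\ge78k$. For every $m\ge2$,*
$$R_n(\Pi,\mathcal L)\le C(m/n+m^{-2}+n^{-2/3}).$$

To allow jumps in $r_0$, let $u_1,\dots,u_m$ be independent and uniform on $[0,1]$, where $m\ge4k$. Put $g=4k/m$, $h=(2-g)/m$ and

$$r_u(t)=1+gt+h\,\#\{i:u_i<t\}.\tag{4.2}$$

This prior is carried by $\mathcal M$.

**THEOREM 4.3.** *The prior (4.2) is jointly $k$-IFR on $[0,1]$, and*
$$R_n(\Pi,\mathcal M)\le C(m/n+k^2/m^2+n^{-2/3}).$$

Take $m=\max(78k,\lceil n^{1/3}\rceil)$ in Theorem 4.2 and $m=\lceil4k^{2/3}\max(n,k)^{1/3}\rceil$ in Theorem 4.3. Since all risks are at most 4, we obtain the following.

**COROLLARY 4.1.** *Let $R_{n,k}(\mathcal R)$ be the infimum of $R_n(\Pi,\mathcal R)$ over $k$-IFR priors carried by $\mathcal R$. Uniformly in $n$ and $k$,*

$$R_{n,k}(\mathcal L)\asymp\min(1,\ n^{-2/3}+k/n),$$

$$c\min(1,\ n^{-2/3}+k/n)\le R_{n,k}(\mathcal M)\le C\min(1,\ (k/n)^{2/3}).$$

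*The same bounds hold for jointly $k$-IFR priors.*

On $\mathcal L$, the unrestricted minimax rate $n^{-2/3}$ is therefore attainable exactly when $k=O(n^{1/3})$. On both classes it is attainable for fixed $k$, and the maximum risk can tend to zero exactly when $k=o(n)$. We have not determined the order on $\mathcal M$ for intermediate $k$.

The proof of the lower bound uses both that the prior is carried by $\mathcal R$ and that the shape is required for atypical data. It does not cover priors that preserve the shape only with high probability.

## 5. DECREASING HAZARD RATES

The posterior formulas of Dykstra and Laud carry over to decreasing hazard rates, but the cost found above does not. If $r$ is nonincreasing then $e^{-kH}$ is log-convex, and Hölder's inequality shows that mixtures are log-convex as well (Barlow, Marshall and Proschan (1963)). So every prior on decreasing hazard rates gives every series system a decreasing predictive hazard rate.

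Replace $t$ by $1-t$ in (4.1), with $m=\max(2,\lceil n^{1/3}\rceil)$. The proof of the risk bound in Theorem 4.2 does not use the direction of monotonicity. On the reflected Lipschitz class, this prior has risk at most $Cn^{-2/3}$ and preserves the shape for all $k$ at once.

## 6. PROOFS OF THEOREMS

We use the following published results.

(i) Let $\theta$ have density $e^{-U}$ on an open convex set, where $U$ is $C^2$ with positive definite Hessian. Then $\operatorname{Var}(v\cdot\theta)\le E[v^T(\nabla^2U)^{-1}v]$ (Brascamp and Lieb (1976), Theorem 4.1).

(ii) Marginals of log-concave functions are log-concave (Prékopa (1973)).

(iii) For nonnegative sequences without internal zeros, convolution preserves log-concavity of $(A_j)$. It also preserves log-concavity of $(j!A_j)_{j\ge0}$ (Walkup (1976)).

(iv) The monotone functions from $[0,1]$ to $[1,3]$ are covered by $e^{C/s}$ brackets of $L_2$ size $s$. Suppose a uniformly bounded class has this bracketing entropy in $L_2(P)$ and satisfies $P\psi^2\le s^2$. For $n$ independent draws $\zeta_i$ from $P$, the variable $W=\sup_\psi|\sum_i(\psi(\zeta_i)-P\psi)|$ satisfies $EW\le C(\sqrt{ns}+1/s)$ (van der Vaart and Wellner (1996), Theorem 2.7.5 and Lemma 3.4.2). Also $EW^2\le C((EW)^2+1)$ (Ledoux and Talagrand (1991), Theorem 6.20).

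**PROOF OF THEOREM 2.2.** Let $D$ have $d$ failures, total time on test $T$ and largest time $x$. For $t>x$ the likelihood of $D[t]$ factors at $x$, so

$$E_{D[t]}r(t)=E_{D[t]}r(x)+\int_{[x,t)}\frac{d\alpha(s)}{1/\beta(s)+k(t-s)} .\tag{6.1}$$

The first term has derivative $-k\operatorname{Var}_{D[t]}r(x)$ in $t$.

By Theorems 3.2 and 3.3 of Dykstra and Laud (1979), the posterior is a mixture of extended gamma laws. In each of them $\alpha$ has $d$ extra unit masses in $[0,x)$, and the scale function is at least $(\sup\beta^{-1}+T+kt)^{-1}$. Under $\Gamma(\alpha,\beta)$ the variance of $r(x)$ is $\int_{[0,x)}\beta^2d\alpha$. Hence

$$\frac d{dt}E_{D[t]}r(x)\le-\frac{kd}{(\sup\beta^{-1}+T+kt)^2}.$$

For (a), place $d>2$ failures in $(0,1/d]$, so that $T\le1$. On $[1/2,1]$ the first term of (6.1) falls by an amount tending to infinity with $d$. The second stays between 0 and $\int_{[0,1)}\beta\,d\alpha$.

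For (b), put $v=1/\beta+k(t-x)$ and $A=T+kx$. The derivative of (6.1) is at most $\gamma/v-kd/(v+A)^2$. If $A>1/\beta$ we may take $v=A$, where this bound is negative provided $kd>4\gamma A$. Finally, $A/d\to\mu$ almost surely. ∎

**PROOF OF THEOREM 3.1.** Before conditioning, $S=\sum M_jp_j$ has $ES=1/2$ and
$$Ee^S=\prod_j(1-2^{-j-1}/a_j)^{-a_j}\le e .$$
So the conditioning event has positive probability, and $r(t)$ has a finite exponential moment. The series (3.1) and its derivative converge uniformly. The paths are positive, and $r'\ge\sum p_jB_j'$.

Fix $D$ and $J$, and condition the posterior on $\mathcal F_J=\sigma(p_j:j>J)$. The density of $(p_1,\dots,p_J)$ on an open simplex is $\prod p_j^{a_j-1}$ times a smooth log-concave function. By (i), the inequality $p_j^2\le p_j$ and the choice of $a_j$,

$$\operatorname{Var}_D(r(t)\mid\mathcal F_J)\le E_D\Big[\sum_{j\le J}\frac{(B_j(t)-B_0(t))^2p_j^2}{a_j-1}\,\Big|\,\mathcal F_J\Big]\le\frac1kE_D[r'(t)\mid\mathcal F_J].$$

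The posterior is absolutely continuous with respect to a product measure, so $\bigcap_J\mathcal F_J$ is trivial under it. Take expectations and let $J\to\infty$. Reverse martingale convergence in $L_2$ gives (2.2), and Theorem 2.1(b) applies.

For small $\eta$, the event $\{1-2\eta<p_j<1-\eta,\ \sum_{i\ne j}M_ip_i<\eta\}$ has positive probability. On it $\sup|r-B_j|\le(2M_j+1)\eta$. The distributions with hazard rates $B_j$ are weakly dense among those with finite nondecreasing hazard rates, so the support is full. ∎

**PROOF OF THEOREM 3.2.** Let $D$ consist of $k$ failures at $1/4$ and $k$ items censored at 1. Fix $t\in(1/4,1)$ and put $v=r(1/4)$. Then $\ell_{D[t]}=k\Psi$, where

$$\Psi(r)=\log v-H(\tfrac14)-H(t)-H(1)\le\log v-(t+\tfrac12)v-(1-t)(r(t)-v).$$

On $0\le v\le r(t)$, the right side attains its maximum $\Psi^*$ only at $v=r(t)=\lambda:=1/(t+\frac12)$. It tends to $-\infty$ at least linearly in $r(t)$. Thus $(1+r(t))e^\Psi$ is bounded, and for each $\delta>0$ there is $\eta>0$ such that $\Psi\le\Psi^*-2\eta$ whenever $|r(t)-\lambda|>\delta$.

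Consider a continuous hazard rate that rises from 0 to $\lambda$ just before $1/4$ and then stays constant. Its value of $\Psi$ can be made arbitrarily close to $\Psi^*$. The functional $\Psi$ is weakly continuous there, because pointwise convergence of convex functions $H$ implies convergence of their slopes where the limit is differentiable. Full support therefore gives $\Pi(\Psi>\Psi^*-\eta)>0$.

It follows that $E_{D[t]}[(1+r(t));\,|r(t)-\lambda|>\delta]=O(e^{-k\eta})$. Hence $E_{D[t]}r(t)\to1/(t+\frac12)$ as $k\to\infty$. Since $r(3/4)e^{\ell_D}$ is bounded, Theorem 2.1(a) applies with $a=1/2$ and $b=3/4$. The two sides of (2.1) tend to 1 and $4/5$, so (2.1) fails for large $k$. ∎

For the risk bounds, let $\zeta=(T,\delta)$ be one observed time with its failure indicator, and let $P$ be its law under $r_0\in\mathcal M$. The log likelihood ratio of $r\in\mathcal M$ is

$$\psi_r(\zeta)=\delta\log\frac{r(T)}{r_0(T)}-\int_0^T(r-r_0).$$

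Clearly $|\psi_r|\le4$ and $P\psi_r^2\le C\|r-r_0\|^2$. With $H_0(t)=\int_0^tr_0$,

$$-P\psi_r=\int_0^1e^{-H_0}\Big(r-r_0-r_0\log\frac r{r_0}\Big)\asymp\|r-r_0\|^2 .\tag{6.2}$$

**LEMMA 6.1.** *There is a random variable $\Xi\ge0$ with $\mathbb E_{r_0}\Xi\le C$ such that, for all $r\in\mathcal M$ and $0<\eta\le1$,*

$$\Big|\sum_{i=1}^n(\psi_r(\zeta_i)-P\psi_r)\Big|\le\eta n\|r-r_0\|^2+\eta^{-1}n^{1/3}\Xi .$$

*Consequently*

$$-Cn\|r-r_0\|^2-Cn^{1/3}\Xi\le\ell_{D_n}(r)-\ell_{D_n}(r_0)\le-cn\|r-r_0\|^2+Cn^{1/3}\Xi .\tag{6.3}$$

PROOF: A bracket for $r$ of size $s$ gives a bracket for $\psi_r$ of size at most $Cs$. For $j\ge0$, let $W_j$ be the supremum of the absolute centered sum over $\|r-r_0\|\le2^jn^{-1/3}$. By (iv), $\mathbb E_{r_0}W_j^2\le C2^jn^{2/3}$. So $\xi=\sup_j2^{-j}n^{-1/3}W_j$ has $\mathbb E_{r_0}\xi^2\le C$.

For every $r$, the absolute centered sum is at most $\xi(n^{1/3}+2n^{2/3}\|r-r_0\|)$. The first claim follows with $\Xi=\xi+\xi^2$. Taking $\eta$ small and using (6.2) gives (6.3). ∎

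Define the posterior risk $Q(r_0)=\mathbb E_{r_0}E_{D_n}\|r-r_0\|^2$. The next lemma compares it with the risk of the estimators. Its proof is a resampling version of the covariance identity of Stein (1981).

**LEMMA 6.2.** *For every prior on $\mathcal M$ and every $r_0\in\mathcal M$,*

$$c\,\mathbb E_{r_0}\|\tilde r-r_0\|^2\le Q(r_0)\le C\big(\mathbb E_{r_0}\|\tilde r-r_0\|^2+n^{-2/3}\big).$$

PROOF: Put $V=\mathbb E_{r_0}\int\operatorname{Var}_{D_n}r(t)\,dt$, so that $Q=\mathbb E_{r_0}\|\hat r-r_0\|^2+V$. Since
$$r^*(t)-\hat r(t)=\operatorname{Cov}_{D_n}(r(t),e^{-H(t)})\big/E_{D_n}e^{-H(t)},$$
we have $\mathbb E_{r_0}\|r^*-\hat r\|^2\le e^6V$. This gives the first inequality, and also $Q\le2\mathbb E_{r_0}\|\tilde r-r_0\|^2+CV$. The second inequality follows by taking $\eta$ small in

$$V\le C\eta Q+C\eta^{-1}n^{-2/3},\qquad0<\eta\le1 ,\tag{6.4}$$

which we now prove.

First, for $r,\rho\in\mathcal M$,

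$$\operatorname{Var}_P(\psi_r-\psi_\rho)\ge c\|r-\rho\|^2 .\tag{6.5}$$

Indeed, all likelihood ratios are bounded above and below. So the left side is at least $c$ times the variance of $e^{\psi_r-\psi_\rho}$ under $\rho$. This chi-square divergence is at least $c\|f_r-f_\rho\|^2$, where $f_r=re^{-H}$. Finally $r(t)=f_r(t)/(1-\int_0^tf_r)$, with denominator at least $e^{-3}$, so $\|r-\rho\|\le C\|f_r-f_\rho\|$.

Let $\nu$ be the posterior given $\zeta_2,\dots,\zeta_n$, and let $E^z$ denote posterior expectation when in addition $\zeta_1=z$. Put $\Delta(r)=\psi_r(z)-\psi_r(z')$. For $0\le s\le1$, the probability measures proportional to $e^{s\psi_r(z)+(1-s)\psi_r(z')}\nu(dr)$ have $\nu$-densities in $[e^{-8},e^8]$. The derivative in $s$ of their mean of $\Delta$ is their variance of $\Delta$. Hence
$$E^z\Delta-E^{z'}\Delta\ge c\operatorname{Var}_\nu\Delta .$$
Integrating $z$ and $z'$ against $P$, and using (6.5), gives

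$$2\int E^z[\psi_r(z)-P\psi_r]\,dP(z)\ge c\iint\operatorname{Var}_P(\psi_r-\psi_\rho)\,d\nu(r)\,d\nu(\rho)\ge c\int\operatorname{Var}_\nu r(t)\,dt .$$

Moreover $\operatorname{Var}_\nu r(t)\ge c\operatorname{Var}_{D_n}r(t)$. Taking expectations and summing over the $n$ observations,

$$cnV\le\mathbb E_{r_0}E_{D_n}\sum_i(\psi_r(\zeta_i)-P\psi_r).$$

Lemma 6.1 now gives (6.4). ∎

**PROOF OF THEOREM 4.1.** Write $R=R_n(\Pi,\mathcal R)$.

The bound $R\ge cn^{-2/3}$ is standard. Take $J=\lceil n^{1/3}\rceil$ and a nonzero $C^1$ function $\chi$ vanishing outside $(0,1)$, with $|\chi'|\le\frac12$. The functions
$$1+t/2+J^{-1}\sum_{j\le J}\omega_j\chi(Jt-j+1),\qquad\omega\in\{0,1\}^J,$$
belong to $\mathcal L$. Neighbors have squared distance $cJ^{-3}$, and by (6.2) their sampling laws have Kullback–Leibler divergence at most $C$. Assouad's lemma (Tsybakov (2009), Theorem 2.12) gives $R\ge cJ^{-2}$.

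By Lemma 6.2 we can therefore choose $\varepsilon^2=CR$ so that

$$Q(r_0)\le\varepsilon^2/8\quad(r_0\in\mathcal R),\qquad\varepsilon\ge n^{-1/3}.$$

It suffices to show that $\varepsilon^2\ge c\min(1,k/n)$. We may assume that $\varepsilon$ is below a small absolute constant. Note that $1\le1/\varepsilon\le n\varepsilon^2$.

*Step 1. Prior masses vary slowly.* Comparisons of this kind are a standard route to lower bounds for posteriors; see Castillo (2008). Let $B(\rho,s)$ be the closed $L_2$ ball in $\mathcal R$, and write $B(\rho)=B(\rho,\varepsilon)$.

Take $r_0=\rho\in\mathcal R$. By Markov's inequality, $B(\rho)$ has posterior mass at least $1/2$ with probability at least $3/4$. Hence there is a sample for which this holds and $\Xi\le C$. For that sample, (6.3) shows that the log likelihood varies by at most $Cn\varepsilon^2$ over $B(\rho,2\varepsilon)$. Therefore
$$\Pi(B(\rho,2\varepsilon))\le e^{K_1n\varepsilon^2}\,\Pi(B(\rho))$$
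for an absolute constant $K_1$. Since $\mathcal R$ is convex, we can iterate along a segment in steps of length at most $\varepsilon$. This gives

$$\Pi(B(\rho))\le\exp\big[K_1n\varepsilon(\|\rho-\bar\rho\|+\varepsilon)\big]\,\Pi(B(\bar\rho)),\qquad\rho,\bar\rho\in\mathcal R.\tag{6.6}$$

By (iv), at most $e^{C/\varepsilon}$ balls $B(\rho)$ with $\rho\in\mathcal R$ cover $\mathcal R$. One of them has mass at least $e^{-C/\varepsilon}$. So (6.6) gives an absolute constant $K_2$ with

$$\Pi(B(\rho))\ge e^{-K_2n\varepsilon},\qquad\rho\in\mathcal R.\tag{6.7}$$

*Step 2. A chain of data sets.* Let $K=\max(8K_1,4K_2,10)$. Let $N$ be the least multiple of $k$ with $N\ge Kn\varepsilon$, and put $M=100N/k$. Set $s=0.01$, $a=0.02$ and $b=0.5$. For $0\le j\le M$, the $j$th data set consists of

- $10N$ failures, at the points $is/(10N)$, $1\le i\le10N$;
- $N$ items censored at 1;
- $jk$ items censored at $b$, and $100N-jk$ items censored at $a$.

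Write $\ell_j$, $\Pi_j$ and $E_j$ for its log likelihood, posterior and posterior expectation. The $j$th and $(j+1)$th data sets are $D[a]$ and $D[b]$ for a common $D$. By (2.1),

$$E_jr(a)\le E_{j+1}r(b),\qquad0\le j<M.\tag{6.8}$$

The number at risk always lies between $N$ and $111N$. By monotonicity, the sum of $\log r$ over the failures differs from $(10N/s)\int_0^s\log r$ by at most $\log3$. Since $N\varepsilon\ge1$,

$$|\ell_j(r)-\ell_j(\rho)|\le CN\varepsilon\qquad\text{for }r\in B(\rho).\tag{6.9}$$

*Step 3. Every posterior in the chain is nearly flat on $[a,b]$.* For $\rho\in\mathcal R$ let $\gamma=\rho(3/4)-\rho(s)$. Remove this increase by setting

$$\bar\rho(t)=\rho(t)-\rho\big(\min(\max(t,s),3/4)\big)+\rho(s).$$

Then $\bar\rho\in\mathcal R$ and $0\le\rho-\bar\rho\le\gamma$. The difference vanishes at every failure time and equals $\gamma$ on $[3/4,1]$. Hence $\ell_j(\bar\rho)-\ell_j(\rho)\ge N\gamma/4$. Compare $B(\rho)$ with $B(\bar\rho)$, using (6.6), (6.9) and $N\ge8K_1n\varepsilon$:

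$$\Pi_j(B(\rho))\le\exp(-N\gamma/8+CN\varepsilon).$$

If $r\in B(\rho)$, averaging over $[b,3/4]$ gives $r(b)\le\rho(3/4)+2\varepsilon$. Averaging over $[s,a]$ gives $r(a)\ge\rho(s)-10\varepsilon$. Thus $r(b)-r(a)\le\gamma+12\varepsilon$. Summing over the covering of Step 1, for $L>12$,

$$\Pi_j\big(r(b)-r(a)>L\varepsilon\big)\le\exp\big[C/\varepsilon+CN\varepsilon-(L-12)N\varepsilon/8\big].$$

Since $N\varepsilon\ge1/\varepsilon$, a sufficiently large absolute $L$ makes this at most $e^{-1/\varepsilon}\le\varepsilon$. Therefore

$$E_j[r(b)-r(a)]\le C\varepsilon,\qquad0\le j\le M.\tag{6.10}$$

*Step 4. The level falls along the chain.* Let $\mathbf 1$ and $\mathbf 2$ denote the constant hazard rates 1 and 2. For $j=0$ the total time on test is at most $3.1N$, so
$$\ell_0(\mathbf 2)-\ell_0(\mathbf 1)\ge(10\log2-3.1)N>3N .$$
If $r(a)\le1.2$, then $\ell_0(r)-\ell_0(\mathbf 1)\le10N\log1.2<2N$. Hence $\ell_0(r)\le\ell_0(\mathbf 2)-N$.

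For $j=M$, at least $100N$ items are at risk on $[a,b]$. If $r(a)\ge1.05$, then
$$\ell_M(r)-\ell_M(\mathbf 1)\le(10-48)N(r(a)-1)\le-N .$$

Apply (6.7) and (6.9) at $\mathbf 2$ and at $\mathbf 1$. For small $\varepsilon$, both $\Pi_0(r(a)\le1.2)$ and $\Pi_M(r(a)\ge1.05)$ are at most
$$\exp(-N+CN\varepsilon+K_2n\varepsilon)\le e^{-N/2}<0.01 .$$
Since $1\le r\le3$, it follows that $E_0r(a)-E_Mr(a)\ge0.1$.

On the other hand, (6.8) and (6.10) give $E_jr(a)-E_{j+1}r(a)\le C\varepsilon$. Summing over $j$ and using $N\le Kn\varepsilon+k$,

$$0.1\le CM\varepsilon\le C(n\varepsilon^2/k+\varepsilon).$$

For small $\varepsilon$ this yields $\varepsilon^2\ge ck/n$. ∎

Both upper bounds on risk follow from one lemma. It is a form of the prior mass ratio argument of Ghosal, Ghosh and van der Vaart (2000).

**LEMMA 6.3.** *Let the prior be the law of $r_\theta\in\mathcal M$, where $\theta$ has density $\pi$ on a convex set $\Theta\subset\mathbb R^l$. Let $z\in\Theta$. Suppose that $F(\theta)=\|r_\theta-r_z\|^2$ is convex and that*
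$$\lambda^l\pi(z+\lambda(\theta-z))\ge\lambda^{d}\pi(\theta)\qquad(\theta\in\Theta,\ 0<\lambda<1).$$
*Then $Q(r_0)\le C(d/n+\|r_z-r_0\|^2+n^{-2/3})$ for $r_0\in\mathcal M$.*

PROOF: Put $W=C(n\|r_z-r_0\|^2+n^{1/3}\Xi)$. By (6.3) there are absolute constants $0<c_1<C_1$ with

$$-C_1nF(\theta)-W\le\ell_{D_n}(r_\theta)-\ell_{D_n}(r_0)\le-2c_1nF(\theta)+W .$$

Take $\lambda=c_1/C_1$. Convexity gives $F(z+\lambda(\theta-z))\le\lambda F(\theta)$, so a change of variables yields
$$\int e^{-C_1nF}\pi\ge\lambda^d\int e^{-c_1nF}\pi .$$
Hence $E_{D_n}e^{c_1nF}\le e^{2W}\lambda^{-d}$. Apply Jensen's inequality, take sampling expectations, and use the triangle inequality. ∎

**PROOF OF THEOREM 4.2.** Put $(w_0,b_0)=(1,m)$, and $(w_j,b_j)=(w,1)$ for $j\ge1$. The prior density is proportional to $\prod_j[p_j(w_j-p_j)]^{b_j}$ on the box $\prod_j[0,w_j]$. Note that $\sum_jw_j<2$ and $1/(2m)\le w\le1/m$.

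*Risk.* For $r_0\in\mathcal L$ take $z_0=r_0(0)-1$ and $z_j=(1-1/m)[r_0(j/m)-r_0((j-1)/m)]$. Then $z$ lies in the box and $\sup|r_z-r_0|\le2/m$. The density is a product of $4m$ nonnegative affine factors. Lemma 6.3 therefore applies with $d=5m+1$, and Lemma 6.2 gives the risk bound.

*Shape.* Fix $D$, and put $\mu_j=E_Dp_j$ and

$$s_j=-E_D\frac{\partial\ell_D}{\partial p_j}=\int Y\phi_j-\sum_i\phi_j(x_i)\,E_D\frac1{r(x_i)} .\tag{6.11}$$

The posterior density vanishes on the boundary of the box. Integration by parts therefore gives
$$s_j=b_jE_D[1/p_j-1/(w_j-p_j)] .$$

The function $\ell_D$ is concave in $p$. By (ii), the posterior density of $p_j$ has the form $p^{b_j}f(p)$, with $f$ smooth, log-concave and zero at $w_j$. The function $v=-f'/f$ is nondecreasing, and integration by parts gives
$$E_Dv(p_j)=b_jE_D(1/p_j),\qquad E_D[p_jv(p_j)]=b_j+1 .$$
Since $p_j$ and $v(p_j)$ are nonnegatively correlated, $b_jE_D(1/p_j)\le(b_j+1)/\mu_j$. The same argument applies to $w_j-p_j$. Together with Jensen's inequality this gives

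$$s_j\le\frac{2b_j}{\mu_j}\quad(j\ge0),\qquad s_j\ge\frac1{\mu_j}-\frac2{w-\mu_j}\quad(j\ge1).\tag{6.12}$$

Next, the Hessian of the negative log posterior density, as a quadratic form in $y$, is at least

$$\sum_jb_jy_j^2/p_j^2+\tfrac19\sum_i\Big(\sum_jy_j\phi_j(x_i)\Big)^2 .$$

Assign any weights $\lambda_i$ to the failures, and put $e_j=\phi_j(t)-\sum_i\lambda_i\phi_j(x_i)$. By Cauchy–Schwarz, $(\sum_jy_j\phi_j(t))^2$ is at most this quadratic form times $\sum_je_j^2p_j^2/b_j+9\sum_i\lambda_i^2$. Since $p_j^2\le w_jp_j$, (i) gives

$$\operatorname{Var}_Dr(t)\le\sum_je_j^2\,\frac{w_j\mu_j}{b_j}+9\sum_i\lambda_i^2 .\tag{6.13}$$

Let $(J-1)/m<t<J/m$. We claim that

$$\operatorname{Var}_Dr(t)\le78\mu_J+m^{-2}.\tag{6.14}$$

If $\mu_J\ge w/4$, take all $\lambda_i=0$. Then (6.13) is at most $1/m+mw^2\le2/m\le16\mu_J$.

Suppose instead that $\mu_J<w/4$. By (6.12), $s_J\ge1/(3\mu_J)$. Let $\kappa=\lceil s_J/2\rceil$. For $0\le j\le J$, let $n_j$ be the number of failures with $x_i<J/m$ and $\phi_j(x_i)>0$.

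The function $\phi_j-\phi_J$ takes values in $[0,1]$. It vanishes on $[J/m,1]$ and wherever $\phi_j=0$. Since $r\ge1$, (6.11) gives $s_J-s_j\le n_j$.

Call $j\le J$ *light* if $n_j<\kappa$. A light index has $s_j\ge s_J/2$, so $\mu_j/b_j\le4/s_J$ by (6.12). Provided $|e_j|\le1$, the light indices together contribute at most $8/s_J$ to (6.13).

If $n_0<\kappa$, every $j\le J$ is light. Taking all $\lambda_i=0$, we have $e_j=0$ for $j>J$, and (6.14) follows.

Otherwise give weight $1/\kappa$ to the $\kappa$ largest failure times below $J/m$, breaking ties arbitrarily. Let $x$ be the smallest of these. Then $|e_j|\le1$, and the indices fall into three groups.

- If $j/m\le x$ or $j>J$, then $e_j=0$.
- If $j\le J$ and $(j-1)/m\ge x$, then $n_j$ counts only failures strictly above $x$. So $j$ is light.
- At most one index remains. It satisfies $j\ge1$ and contributes at most $w^2$.

Also $9\sum\lambda_i^2=9/\kappa\le18/s_J$. Thus (6.13) is at most $26/s_J+w^2$, which proves (6.14).

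On this interval $E_Dr'(t)=m\mu_J+1/m$. Hence $\operatorname{Var}_Dr(t)\le(78/m)E_Dr'(t)$. By continuity of the variance, the bound also holds at each knot for both one-sided slopes. So (2.2) holds when $m\ge78k$. ∎

**PROOF OF THEOREM 4.3.** Write $S_u(t)=\#\{i:u_i<t\}$.

*Shape.* Under the prior, $S=S_u$ is a unit rate Poisson process conditioned on $S(1)=m$. Fix $D$ and $0<t<1$. Choose a grid $(t_l)$ containing $0$, $t$, $1$ and the failure times. Replace $\int Yr$ by $\sum_lr(t_l)\int_{t_{l-1}}^{t_l}Y$. The error tends to zero with the mesh, uniformly over paths, so it suffices to bound the variance for the modified likelihood.

That likelihood has the form $\prod_lf_l(S(t_l))$, where each $f_l$ is a positive log-concave sequence. The posterior probability $P_j$ that $S(t)=j$ is proportional to $A_jB_j$, where, for the unconditioned Poisson process,

$$A_j=E\Big[\prod_{t_l\le t}f_l(S(t_l));\,S(t)=j\Big],\qquad B_j=E\Big[\prod_{t_l>t}f_l(S(t_l));\,S(1)=m\,\Big|\,S(t)=j\Big].$$

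Both sequences arise by alternately multiplying by log-concave sequences and convolving with Poisson weights, reflected in the case of $B$. By (iii), $(j!A_j)$ and $(B_j)$ are log-concave. Hence $v(j)=(j+1)P_{j+1}/P_j$ is nonincreasing on $\{0,\dots,m\}$.

For a variable $X$ with law $(P_j)$ we obtain
$$EX(X-1)=E[Xv(X)]\le EX\cdot Ev(X)=(EX)^2 .$$
So $\operatorname{Var}X\le EX\le m$. Consequently $k\operatorname{Var}_Dr(t)\le kh^2m\le g$. Every path has $q_\pm\ge g$, and Theorem 2.1(b) applies.

*Risk.* Order the $u_i$, so that $u$ is uniform on a simplex in $\mathbb R^m$. Let $z_i=\inf\{t:r_0(t)\ge1+ih\}$, with $\inf\emptyset=1$. Apart from finitely many $t$, we have $S_z(t)=\min(m,\lfloor(r_0(t)-1)/h\rfloor)$. Hence $\|r_z-r_0\|\le2g+h\le3g$.

Square the identity $(S_u(t)-S_z(t))^+=\sum_i\mathbf 1\{u_i<t\le z_i\}$ and integrate, and do the same for the negative part. This gives

$$\|r_u-r_z\|^2=h^2\sum_{i,j}\big[(z_{\min(i,j)}-u_{\max(i,j)})^++(u_{\min(i,j)}-z_{\max(i,j)})^+\big],$$

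which is convex in $u$. Lemma 6.3 applies with $d=m$, and Lemma 6.2 completes the proof. ∎

## REFERENCES

[1] Barlow, R. E. (1985). A Bayes explanation of an apparent failure rate paradox. *IEEE Trans. Reliab.* 34, 107–108.

[2] Barlow, R. E., Marshall, A. W. and Proschan, F. (1963). Properties of probability distributions with monotone hazard rate. *Ann. Math. Statist.* 34, 375–389.

[3] Block, H. W., Li, Y. and Savits, T. H. (2003). Preservation of properties under mixture. *Probab. Engrg. Inform. Sci.* 17, 205–212.

[4] Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22, 366–389.

[5] Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* 2, 1281–1299.

[6] Cui, F. and Walker, S. G. (2024). Martingale posterior distributions for log-concave density functions. arXiv:2401.14515.

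[7] De Blasi, P., Peccati, G. and Prünster, I. (2009). Asymptotics for posterior hazards. *Ann. Statist.* 37, 1906–1945.

[8] Donnet, S., Rivoirard, V., Rousseau, J. and Scricciolo, C. (2017). Posterior concentration rates for counting processes with Aalen multiplicative intensities. *Bayesian Anal.* 12, 53–87.

[9] Drăghici, L. and Ramamoorthi, R. V. (2003). Consistency of Dykstra–Laud priors. *Sankhyā* 65, 464–481.

[10] Dykstra, R. L. and Laud, P. (1979). A Bayesian nonparametric approach to reliability. Technical Report 84, Department of Statistics, University of Missouri–Columbia. Published version: *Ann. Statist.* 9 (1981), 356–367. Numbered citations above refer to the report.

[11] Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28, 500–531.

[12] Gurland, J. and Sethuraman, J. (1995). How pooling failure data may reverse increasing failure rates. *J. Amer. Statist. Assoc.* 90, 1416–1423.

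[13] Ho, M.-W. (2006). A Bayes method for a monotone hazard rate via S-paths. *Ann. Statist.* 34, 820–836.

[14] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.

[15] Lo, A. Y. and Weng, C.-S. (1989). On a class of Bayesian nonparametric estimates: II. Hazard rate estimates. *Ann. Inst. Statist. Math.* 41, 227–245.

[16] Lynch, J. D. (1999). On conditions for mixtures of increasing failure rate distributions to have an increasing failure rate. *Probab. Engrg. Inform. Sci.* 13, 33–36.

[17] Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335–343.

[18] Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1135–1151.

[19] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

[20] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

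[21] Walkup, D. W. (1976). Pólya sequences, binomial convolution and the union of random sets. *J. Appl. Probab.* 13, 76–85.
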